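\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathcal B}
\newcommand{\VV}{\mathcal V}
\newcommand{\NN}{\mathcal N}
\newcommand{\fa}{\mathfrak a}
\newcommand{\GLT}{\sim_{\mathrm{GLT}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{Differential Operators as Generalized Locally Toeplitz Operators:\\ Polynomial Truncation on Lipschitz Domains}
\author{Claude}
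\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Locally Toeplitz (GLT) sequences describe the spectra of the matrices produced by local discretizations of differential equations. We show that differential operators are themselves GLT operators for a non-local truncation, the one given by polynomials. For every bounded Lipschitz domain $\Omega\subset\R^d$ there is one orthonormal basis of $L^2(\Omega)$, consisting of polynomials, in which the normalized finite sections of every differential operator with bounded measurable coefficients form a GLT sequence. The symbol is a rearrangement of the principal symbol, restricted to a region of phase space determined by the Siciak extremal function of $\overline\Omega$. The boundary is controlled by a Markov inequality of weak type: on polynomials of degree at most $n$, the $k$th singular value of the gradient is $O(n^{d+1}/k)$. As an application, we treat self-adjoint second order elliptic problems with piecewise continuous coefficients, discretized by the polynomial Rayleigh--Ritz method or by $p$-version finite elements on a fixed mesh. We find the limit distribution of the computed eigenvalues and the exact fraction of them whose relative error tends to zero. For the Laplacian on a convex domain with one element, this fraction is $d!\,\omega_d|\Omega|/(\pi\diam\Omega)^d$, where $\omega_d$ is the volume of the unit ball. For $d=1$ this is the classical value $2/\pi$.
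\end{abstract}

\section{Introduction}
A standard way of approximating a differential operator is to compress it to an increasing sequence of finite dimensional spaces. This gives matrices $A_n$ of growing size, whose spectra matter for two reasons. They govern the behaviour of iterative solvers, and in vibration problems they are the computed frequencies. In the second case one needs to know how many of the computed eigenvalues approximate those of the operator.

For local methods on refining grids, such questions are answered by the theory of GLT sequences, founded by Tilli \cite{Tilli} and Serra-Capizzano \cite{Serra03} and presented in \cite{GS}. Comparing the GLT symbol with Weyl's law then gives the relative eigenvalue errors; see \cite{Review,Bianchi}. Kiran Kumar and Sarathkumar \cite{KS} proposed to move this theory from sequences to operators. They constructed a Hilbert space, projections on it, and operators whose truncations are GLT sequences. Their Hilbert space is a sum of Hardy spaces indexed by rational numbers, and the differential operator does not act on it. This raises a question: is a differential operator, on its own space $L^2(\Omega)$ and with a truncation that is used in practice, already a GLT operator?

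We consider truncation to the space $\PP_n$ of polynomials of total degree at most $n$. It underlies the classical Rayleigh--Ritz method, spectral Galerkin methods and the $p$-version of finite elements. There is no grid, the matrices are in general full, and on a general domain no orthonormal basis is known explicitly.

On an interval much is known. Weideman and Trefethen \cite{WT} found that a fraction $2/\pi$ of the eigenvalues of polynomial second derivative matrices is accurate; see also \cite{Vandeven}. Tensor products give results on boxes \cite{Zhang} and on rectangular meshes \cite{Ainsworth}. Finite sections of multiplication operators in orthogonal polynomial bases were related to Toeplitz and GLT sequences in \cite{Serra07}. On general sets in several variables, the results that we know concern the reproducing kernel of $\PP_n$, and hence operators of order zero. Its normalized diagonal converges weakly to the pluripotential equilibrium measure \cite{BBW}, and its mass concentrates near the diagonal \cite{BO}. For convex bodies the equilibrium density is proportional to the volume of a convex set $B_x$, the dual unit ball of the Baran metric \cite{BT,Baran,BLMR}. Local limits of the kernel were found for the ball and the simplex by Kro\'o and Lubinsky \cite{KL}. Huang \cite{Huang} recently obtained them for centrally symmetric convex bodies, with $B_x$ as the set of local frequencies.

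Interior asymptotics do not by themselves give a spectral distribution for differential operators. Already on an interval, the rescaled derivative $n^{-1}\partial$ on $\PP_n$ is nilpotent and has norm of order $n$. On a rough domain one must also exclude that a positive fraction of the dimension of $\PP_n$ concentrates at the boundary. We use the nilpotency to our advantage. Together with a trace identity on the boundary, it gives a Markov inequality of weak type on every Lipschitz domain (Theorem \ref{markov}), and this inequality rules out the concentration.

Our main result, Theorem \ref{main}, answers the question above for every bounded Lipschitz domain and all differential operators with bounded measurable coefficients. For an operator of order $m$, it implies that the singular values of $n^{-m}A_n$, and the eigenvalues in the Hermitian case, are distributed as the principal symbol on
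\[
\BB=\{(x,\xi):x\in\Omega,\ \xi\in B_x\}.
\]
Weyl's law for the operator itself involves the same function on all of $\Omega\times\R^d$. Consequently, for a self-adjoint second order elliptic problem with piecewise continuous coefficients, the computed eigenvalues are accurate exactly up to the first energy whose sublevel set leaves $\BB$ (Theorem \ref{ritz}). For the Laplacian, the accurate fraction is $1/2$ on a disc, $1/\pi$ on a square, and less than $0.096$ on every fixed tetrahedral mesh. To our knowledge, neither the limit distribution nor the accurate fraction was previously known on general domains in dimension $d\ge2$.

Section 2 collects the preliminaries. In Section 3 we prove the weak type inequality and identify $\BB$ as the region of phase space occupied by $\PP_n$. In Section 4 we construct the basis and prove the main theorem. The application is in Section 5, and Section 6 lists the limitations.

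\section{Preliminaries}
We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $s_1\ge s_2\ge\cdots$ for singular values, and $|E|$ for Lebesgue measure.

\begin{definition}
Let $A_n$ have size $d_n\to\infty$, and let $f$ be measurable on a set $E$ with $0<|E|<\infty$. We write $\{A_n\}\sim_\sigma f$ if
\[
\frac1{d_n}\sum_kF(s_k(A_n))\longrightarrow\frac1{|E|}\int_EF(|f|)
\]
for all continuous $F$ with compact support. We write $\{A_n\}\sim_\lambda f$ if the same holds with eigenvalues in place of singular values and $f$ in place of $|f|$.
\end{definition}

Let $T_N(f)=(\hat f_{k-l})_{k,l=1}^N$ be the Toeplitz matrix of $f$, and let $\Delta_N(a)=\diag(a(k/N))_{k=1}^N$.

\begin{definition}
Let $A_N$ and $B_{N,l}$ be $N\times N$ matrices. The $B_{N,l}$ form an \emph{approximating class of sequences} (a.c.s.) for $\{A_N\}$ if there are $c_l\to0$ such that, for each $l$ and all large $N$,
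\[
A_N-B_{N,l}=Z'+Z'',\qquad \rank Z'\le c_lN,\qquad \|Z''\|\le c_l .
\]
For a measurable $\kappa$ on $[0,1]\times[-\pi,\pi]$, we write $\{A_N\}\GLT\kappa$ if there is an a.c.s.\ of finite sums $\sum_i\Delta_N(a_{i,l})T_N(f_{i,l})$, with continuous $a_{i,l}$ and trigonometric polynomials $f_{i,l}$, such that $\sum_ia_{i,l}(t)f_{i,l}(\theta)\to\kappa(t,\theta)$ in measure.
\end{definition}

By Chebyshev's inequality for the singular values, an equivalent notion of a.c.s.\ is obtained if the condition on $Z''$ is replaced by $\|Z''\|_F^2\le c_lN$. We use the following properties from \cite{GS}.

\begin{theorem}\label{glt}
\begin{enumerate}
\item If $\{A_N\}\GLT\kappa$, then $\{A_N\}\sim_\sigma\kappa$. If the $A_N$ are also Hermitian, then $\{A_N\}\sim_\lambda\kappa$.
\item GLT sequences form a $*$-algebra on which the symbol is a $*$-homomorphism. Sequences of rank $o(N)$, or of Frobenius norm $o(\sqrt N)$, are GLT with symbol $0$.
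\item If $\{B_{N,l}\}_N\GLT\kappa_l$ form an a.c.s.\ for $\{A_N\}$ and $\kappa_l\to\kappa$ in measure, then $\{A_N\}\GLT\kappa$.
\item If the $A_N$ are positive definite and $\{A_N\}\GLT\kappa$ with $\kappa>0$ a.e., then $\{A_N^{-1/2}\}\GLT\kappa^{-1/2}$.
\end{enumerate}
\end{theorem}

The operators of \cite{KS} are built so that their truncations are GLT sequences. We take this property as the definition. We allow a normalization, and we allow the operator to be given in weak form.

\begin{definition}
Let $(e_k)_{k\ge1}$ be an orthonormal basis of a Hilbert space. A sesquilinear form $\fa$ on its linear span is a \emph{GLT operator} in this basis if $\{c_N(\fa(e_l,e_k))_{k,l=1}^N\}_N$ is a GLT sequence for a specified normalization $c_N>0$.
\end{definition}

Throughout, $\Omega\subset\R^d$ is a bounded connected open set with Lipschitz boundary, $K=\overline\Omega$ and $R=\diam\Omega$. Polynomials have complex coefficients, and $N_n=\dim\PP_n=\binom{n+d}{d}\sim n^d/d!$. In $L^2$ norms and inner products, polynomials are restricted to $\Omega$ and extended by zero. Thus $\PP_n\subset L^2(\Omega)\subset L^2(\R^d)$, and $P_n$ is the orthogonal projection onto $\PP_n$. Derivatives of polynomials are taken in $\Omega$. We put $\|p\|_K=\max_K|p|$.

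We need three standard facts about Lipschitz domains. First, $\Omega$ is a finite union of Lipschitz domains, each star-shaped with respect to a ball \cite[\S\S1.1.8--1.1.9]{Mazya}. Second, extension by zero is bounded on $H^{1/4}$ \cite[\S1.4.4]{Grisvard}, so that by interpolation
\begin{equation}\label{sob}
\|1_\Omega u\|_{H^{1/4}(\R^d)}^2\le C\|u\|_{L^2(\Omega)}^{3/2}\|u\|_{H^1(\Omega)}^{1/2}.
\end{equation}
Third, every point of $K$ belongs to a parallelepiped contained in $K$ and congruent to a fixed one. The one-variable Bernstein--Walsh and Nikolskii inequalities, applied along its edges, give
\begin{equation}\label{bw}
|p(\zeta)|\le e^{C_0n\sqrt{\dist(\zeta,K)}}\|p\|_K,\qquad \|p\|_K\le C_0n^d\|p\|\qquad(p\in\PP_n,\ n\ge1,\ \zeta\in\C^d).
\end{equation}
Finally, the Siciak extremal function of $K$ is
\[
V(\zeta)=\sup\{m^{-1}\log|p(\zeta)|:\ m\ge1,\ p\in\PP_m,\ \|p\|_K\le1\}.
\]

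\section{The phase space of polynomial truncation}

\subsection{A Markov inequality of weak type}
Differentiation can enlarge a polynomial of degree $n$ by a factor of order $n^2$. The next theorem shows that the factor is $O(n/\varepsilon)$ on a subspace of codimension $\varepsilon N_n$.

\begin{theorem}\label{markov}
There is $C=C(\Omega)$ such that the singular values of $\nabla:\PP_n\to L^2(\Omega)^d$ satisfy
\[
s_k\le C\,n\,\frac{N_n}{k}\qquad(n\ge1,\ 1\le k\le N_n).
\]
\end{theorem}

\begin{proof}
For an orthonormal basis $(p_k)$ of $\PP_n$, put
\[
k_n^\Omega(y)=\sum_k|p_k(y)|^2=\max\{|p(y)|^2:p\in\PP_n,\ \|p\|_{L^2(\Omega)}=1\}.
\]
We first show that
\begin{equation}\label{btrace}
\int_{\partial\Omega}k_n^\Omega\,dS\le CnN_n .
\end{equation}
Suppose that $\Omega$ is star-shaped with respect to the ball of centre $x_0$ and radius $\varrho$. The outer normal $\nu$ then satisfies $(y-x_0)\cdot\nu\ge\varrho$ a.e. The operator $\mathcal E=(y-x_0)\cdot\nabla$ preserves $\PP_n$, and its eigenvalues lie in $\{0,\dots,n\}$. By the divergence theorem,
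\[
\varrho\int_{\partial\Omega}k_n^\Omega\,dS\le\int_\Omega\operatorname{div}\big(k_n^\Omega(y)(y-x_0)\big)\,dy=dN_n+2\operatorname{Re}\tr\mathcal E\le(d+2n)N_n .
\]
In general $\Omega$ is a finite union of such domains $\Omega'$. Their boundaries cover $\partial\Omega$, and $k_n^\Omega\le k_n^{\Omega'}$ everywhere. This proves \eqref{btrace}.

Now order the basis by degree. The matrix $J$ of $\partial_j$ on $\PP_n$ is strictly upper triangular, and $J+J^*$ represents the form $\int_{\partial\Omega}p\bar q\,\nu_j\,dS$. Splitting $\nu_j$ into its positive and negative parts and using \eqref{btrace}, we get
\[
J+J^*=H_+-H_-,\qquad H_\pm\ge0,\qquad\tr H_\pm\le CnN_n .
\]
Let $L_\pm$ be the upper triangular matrices with real diagonal such that $L_\pm+L_\pm^*=H_\pm$. Then $J=L_+-L_-$.

What remains is the classical weak type estimate for triangular truncation \cite[Chapter III]{GK}, whose short proof we include. Let $(L,H)$ be either of the two pairs. For $t>0$ we have $(I+tL)^*(I+tL)\ge I+t^2L^*L$, and therefore
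\[
\prod_k\big(1+t^2s_k(L)^2\big)\le|\det(I+tL)|^2=\prod_k(1+tH_{kk}/2)^2\le e^{t\tr H}.
\]
If $s_k(L)>0$, the choice $t=1/s_k(L)$ gives $s_k(L)\le\tr H/(k\log2)$. Hence $\nabla$ is a sum of $2d$ operators $X_i$ with $s_k(X_i)\le CnN_n/k$. We conclude by the inequality $s_{2d(k-1)+1}(\sum_iX_i)\le\sum_is_k(X_i)$.
\end{proof}

\subsection{Frequencies of polynomials}
We say that $p\in\PP_m$, $m\ge1$, \emph{peaks} at $x\in\Omega$ if $|p(x)|=\|p\|_K>0$. Then $\nabla\log|p|(x)=0$, so $\nabla p(x)/p(x)=im\xi$ with $\xi\in\R^d$. We call $\xi$ a \emph{peak frequency} at $x$.

\begin{definition}
The set $B_x$ is the closure of the set of peak frequencies at $x$. Its support function is $\delta(x,v)=\sup_{\xi\in B_x}v\cdot\xi$.
\end{definition}

The next lemma identifies $\delta$ with the Baran metric. For convex $K$, the existence and continuity of the limit in (ii) are due to \cite{BT,BLMR}. We give a direct proof because our domains need not be convex.

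\begin{lemma}\label{body}
Let $x\in\Omega$ and let $v\in\R^d$ be a unit vector.
\begin{enumerate}
\item[(i)] The set $B_x$ is compact, convex and symmetric, and $\delta$ is continuous on $\Omega\times\R^d$.
\item[(ii)] For every compact $F\subset\Omega$ and $\varepsilon>0$ there is $t_0>0$ such that $V(y+itv)\le t(\delta(y,v)+\varepsilon)$ for $y\in F$ and $0\le t\le t_0$. Moreover, $\delta(x,v)=\lim_{t\downarrow0}V(x+itv)/t$.
\item[(iii)] If $K$ contains the segment of length $\ell$, direction $v$ and midpoint $x$, then $\delta(x,v)\le2/\ell$. If $a\le y\cdot v\le b$ for all $y\in K$, then
\[
\delta(x,v)\ge\big((x\cdot v-a)(b-x\cdot v)\big)^{-1/2}\ge 2/(b-a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Bernstein's inequality at the midpoint of a segment gives the first part of (iii), so $B_x$ is bounded. Conjugating coefficients shows that $B_x=-B_x$. If $p\in\PP_m$ and $q\in\PP_l$ peak at $x$ with frequencies $\xi$ and $\eta$, then $p^jq^k$ peaks at $x$ with frequency $(jm\xi+kl\eta)/(jm+kl)$. Hence $B_x$ is convex.

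We shall use the polynomial
\[
\chi_x(y)=1-R^{-2}\sum_j(y_j-x_j)^2,\qquad 0\le\chi_x(y)\le e^{-|y-x|^2/R^2}\quad(y\in K).
\]
Suppose that the balls of radius $\varrho$ about $x$ and $x'$ lie in $\Omega$. Let $p\in\PP_m$ peak at $x'$ with frequency $\xi$ and $\|p\|_K=1$, and put $\tilde p(y)=p(y-x+x')$. Then $|\tilde p(y)|\le1$ for $|y-x|\le\varrho$. By \eqref{bw}, $|\tilde p|\le e^{m\eta}$ on $K$, where $\eta=C_0|x-x'|^{1/2}$. So $\tilde p^{\,j}\chi_x^k$ peaks at $x$ when $k=\lceil jm\eta R^2/\varrho^2\rceil$, with frequency $jm\xi/(jm+2k)$. Letting $j\to\infty$ gives
\[
B_{x'}\subset(1+2\eta R^2/\varrho^2)B_x .
\]
Since $x$ and $x'$ can be exchanged, (i) follows.

For (ii), choose $\varrho>0$ so that, for each $x\in F$, the closed ball of radius $\varrho$ about $x$ lies in $\Omega$ and $\delta(\cdot,v)\le\delta(x,v)+\varepsilon/2$ on it. Choose an integer $k\ge1$ with $(1+2/k)(\delta(x,v)+\varepsilon/2)\le\delta(x,v)+\varepsilon$ on $F$. Then choose $t_0>0$ so that
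\[
e^{kC_0\sqrt t}\,|\chi_x(y+itv)|\le1\qquad(x\in F,\ y\in K,\ |y-x|\ge\varrho,\ 0\le t\le t_0).
\]
Fix $x\in F$ and $p\in\PP_m$ with $\|p\|_K\le1$. Put
\[
q=p^k\chi_x^m\in\PP_{(k+2)m},\qquad M(t)=\max_{y\in K}|q(y+itv)|.
\]
The function $\log^+M$ is Lipschitz on $[0,t_0]$ and vanishes at $0$. Let $t\in(0,t_0)$ be a point where it is differentiable. If $M(t)\le1$, its derivative is zero. If $M(t)>1$, then \eqref{bw} and the choice of $t_0$ show that the maximum is attained at a point $y_t$ with $|y_t-x|<\varrho$. The polynomial $q(\cdot+itv)$ peaks at $y_t$, with some frequency $\xi\in B_{y_t}$. The function $s\mapsto\log|q(y_t+isv)|$ touches $\log M$ from below at $s=t$, so
\[
(\log M)'(t)=-(k+2)m\,v\cdot\xi\le(k+2)m\,(\delta(x,v)+\varepsilon/2).
\]
We integrate this bound and use $\chi_x(x+itv)\ge1$. The result is $m^{-1}\log|p(x+itv)|\le t(\delta(x,v)+\varepsilon)$, which is the required estimate.

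Conversely, a polynomial that peaks at $x$ with frequency $-\xi$ gives $V(x+itv)\ge t\,v\cdot\xi+O(t^2)$. This proves (ii).

Finally, Chebyshev polynomials in $y\cdot v$ show that $V(x+itv)$ is at least the Green function of $\C\setminus[a,b]$ at $x\cdot v+it$. Its normal derivative gives the second part of (iii).
\end{proof}

By (iii), $B_x$ contains the ball of radius $2/R$ about the origin. For $z=(x,\xi)\in\Omega\times\R^d$ define
\[
r(z)=\min\{s\ge0:\xi\in sB_x\},\qquad\BB=\BB(\Omega)=\{z:r(z)\le1\}.
\]
The function $r$ is continuous, and it is a norm in $\xi$ for each $x$.

\subsection{Wave packets}
For $z=(x,\xi)\in\R^{2d}$ and $u\in L^2(\R^d)$ put
\[
\phi_z^n(y)=(n/\pi)^{d/4}e^{in\xi\cdot(y-x)-n|y-x|^2/2},\qquad W_nu(z)=(n/2\pi)^{d/2}\langle u,\phi_z^n\rangle .
\]
The following facts are standard \cite{Folland}. The $\phi_z^n$ are unit vectors, and $W_n$ is an isometry into $L^2(\R^{2d})$. Let $\|u\|=1$, and let $\hat u$ be the unitary Fourier transform. The two marginals of $|W_nu|^2$ are the convolutions of $|u(x)|^2$ and of $n^d|\hat u(n\xi)|^2$ with the Gaussian density of covariance $(2n)^{-1}I$.

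The next lemma says that $\phi_z^n$ has polynomial degree close to $r(z)n$. It is a coarse counterpart of the local limits in \cite{KL,Huang}.

\begin{lemma}\label{packet}
Let $z=(x,\xi)\in\Omega\times\R^d$ and $m_n/n\to s>0$. Then $\|P_{m_n}\phi_z^n\|$ tends to $1$ if $r(z)<s$, and to $0$ if $r(z)>s$.
\end{lemma}

\begin{proof}
Let $r(z)<s'<s$ and $c=(s-s')/4$. The convex hull of the peak frequencies contains the interior of $B_x$. Hence $\xi$ is a finite sum $\sum_jc_j\xi_j$ with $c_j\ge0$ and $\sum_jc_j=s'$, where $\xi_j$ is the frequency of some $p_j\in\PP_{l_j}$ with $p_j(x)=\|p_j\|_K=1$. The polynomial
\[
q_n=\chi_x^{\lfloor cn\rfloor}\prod_jp_j^{\lfloor c_jn/l_j\rfloor}
\]
has degree at most $(s+s')n/2$, and $|q_n(y)|\le e^{-\lfloor cn\rfloor|y-x|^2/R^2}$ on $K$. Taylor's formula gives
\[
e^{-i\sqrt n\,\xi\cdot u}\,q_n(x+u/\sqrt n)\longrightarrow e^{-Q(u)},
\]
where $Q$ is a complex quadratic form with $\operatorname{Re}Q(u)\ge c|u|^2/R^2$. For a fixed polynomial $h$ and large $n$, the polynomial $n^{d/4}h(\sqrt n(y-x))q_n(y)$ belongs to $\PP_{m_n}$. By dominated convergence,
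\[
\limsup_n\dist(\phi_z^n,\PP_{m_n})\le\big\|\pi^{-d/4}e^{-|u|^2/2}-he^{-Q}\big\|_{L^2(\R^d)} .
\]
The functions $he^{-Q}$ are dense in $L^2(\R^d)$. Indeed, if $f$ is orthogonal to them, then the Fourier transform of $\bar fe^{-Q}$ is entire and all its derivatives vanish at $0$. This proves the first assertion.

Let $r(z)>s$. Choose a unit vector $v$ and $\varepsilon>0$ with $v\cdot\xi>s\delta(x,v)+2\varepsilon$. By Lemma \ref{body} and \eqref{bw}, there are a closed cube $F\subset\Omega$, centred at $x$ with an edge parallel to $v$, and $t_0\in(0,\varepsilon]$ such that
\[
|p(y-itv)|\le Cn^de^{nt(s\delta(x,v)+\varepsilon)}\qquad(y\in F,\ 0\le t\le t_0)
\]
for all large $n$ and all $p\in\PP_{m_n}$ with $\|p\|=1$. At such a point $y-itv$, the holomorphic extension of $p\,\overline{\phi_z^n}$ has modulus at most
\[
Cn^{2d}e^{-n(\varepsilon t-t^2/2+|y-x|^2/2)}\le Cn^{2d}e^{-n(\varepsilon t+|y-x|^2)/2}.
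\]
Cauchy's theorem in the direction $v$ replaces the integral over $F$ by an integral over $F-it_0v$ and two lateral integrals, on which $|y-x|$ is bounded below. All three are exponentially small in $n$, uniformly in $p$. So is the integral over $\Omega\setminus F$. Hence $\|P_{m_n}\phi_z^n\|\to0$.
\end{proof}

Put $\psi_z^n=P_n\phi_z^n$ and $\rho_n(z)=\|\psi_z^n\|^2\in[0,1]$. Since $W_n$ is an isometry,
\begin{equation}\label{frame}
\Big(\frac n{2\pi}\Big)^d\int_{\R^{2d}}\langle\,\cdot\,,\psi_z^n\rangle\psi_z^n\,dz=I\ \text{ on }\PP_n,\qquad\Big(\frac n{2\pi}\Big)^d\int_{\R^{2d}}\rho_n=N_n .
\end{equation}
Theorem \ref{markov} now shows that the packets centred in $\BB$ account for all but $o(N_n)$ of this dimension.

\begin{theorem}\label{mass}
We have $\rho_n\to1_\BB$ in $L^1(\R^{2d})$. In particular, $|\BB|=(2\pi)^d/d!$.
\end{theorem}

\begin{proof}
Clearly $\rho_n(x,\xi)\to0$ for $x\notin K$. The sets $\partial\Omega\times\R^d$ and $\{r=1\}$ are null. Hence $\rho_n\to1_\BB$ a.e.\ by Lemma \ref{packet}, and the convergence holds in $L^1$ on bounded sets.

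Let $(p_k)$ be an orthonormal basis of $\PP_n$ consisting of singular vectors of $\nabla$, so that $\|\nabla p_k\|=s_k$. The description of the marginals, \eqref{sob} and Theorem \ref{markov} give
\[
\int(|x|+|\xi|^{1/2})|W_np_k|^2\,dz\le C+Cn^{-1/2}(1+s_k)^{1/2}\le C'(N_n/k)^{1/2}.
\]
We sum over $k$. Since $\sum_k|W_np_k|^2=(n/2\pi)^d\rho_n$ and $\sum_k(N_n/k)^{1/2}\le2N_n$, we obtain
\[
\sup_n\int(|x|+|\xi|^{1/2})\rho_n\,dz<\infty .
\]
By Fatou's lemma the same bound holds for $1_\BB$. So the convergence holds in $L^1(\R^{2d})$, and \eqref{frame} gives the volume.
\end{proof}

For convex bodies, the volume formula is equivalent to the mass formula for the equilibrium measure in \cite{BT,BLMR}.

\section{Differential operators as GLT operators}
Let $\mu$ be normalized Lebesgue measure on $\BB$. In \cite{KS}, an operator is zero-distributed when it is small on all but a few basis vectors. We begin with a version of that idea for wave packets. No bound on the norm of the operator is required.

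\begin{lemma}\label{delete}
Let $\varepsilon>0$. For all large $n$, every operator $Z$ on $\PP_n$ with $\mu\{z:\|Z\psi_z^n\|>\varepsilon\}\le\varepsilon$ can be written as
\[
Z=Z'+Z'',\qquad\rank Z'\le4\varepsilon N_n,\qquad\|Z''\|_F^2\le2\varepsilon^2N_n .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the operator obtained by restricting the first integral in \eqref{frame} to $\{z\in\BB:\|Z\psi_z^n\|\le\varepsilon\}$. Then $0\le\Gamma\le I$. By Theorem \ref{mass}, $(n/2\pi)^d|\BB|\le N_n$. Thus $\tr(Z\Gamma Z^*)\le\varepsilon^2N_n$ and, for large $n$,
\[
\tr(I-\Gamma)\le(n/2\pi)^d\big(\varepsilon|\BB|+\|\rho_n-1_\BB\|_{L^1}\big)\le2\varepsilon N_n .
\]
Let $E$ be the spectral projection of $\Gamma$ for $[1/2,1]$. Then $E\le2\Gamma$ and $I-E\le2(I-\Gamma)$. Take $Z'=Z(I-E)$ and $Z''=ZE$.
\end{proof}

Next we put coordinates on $\BB$. Let $\Sigma=\{r=1\}$, with the image of $\mu$ under $z\mapsto(x,\xi/r(z))$. This is a standard probability space without atoms. We fix an isomorphism modulo null sets
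\[
\Psi:([-\pi,\pi],d\theta/2\pi)\to\Sigma,\qquad\Psi(\theta)=(x(\theta),\xi(\theta)).
\]
By polar coordinates in $\xi$, the map $\Phi(t,\theta)=(x(\theta),t^{1/d}\xi(\theta))$ is an isomorphism modulo null sets from $([0,1]\times[-\pi,\pi],dt\,d\theta/2\pi)$ onto $(\BB,\mu)$. Its inverse is $(r^d,\vartheta)$, where $\vartheta$ is a Borel function with values in $[-\pi,\pi]$, homogeneous of degree zero in $\xi$. We set $\vartheta=0$ for $x\notin\Omega$.

We call an orthonormal basis $(e_k)$ of $L^2(\Omega)$ \emph{graded} if there are integers $1=n_0<n_1<\cdots$ with $n_{j+1}/n_j\to1$ such that its first $N_{n_j}$ vectors span $\PP_{n_j}$ for each $j$. Given $N\ge N_1$, let $n(N)$ be the largest $n_j$ with $N_{n_j}\le N$. Then $N-N_{n(N)}=o(N)$. For operators $X_n$ on $\PP_n$, let $[X]_N$ be the matrix of $X_{n(N)}$ in this basis, padded with zeros to size $N$. This operation preserves sums, products and adjoints.

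The next theorem produces one basis in which approximate eigenvectors determine a GLT symbol.

\begin{theorem}\label{basis}
There is a graded basis with the following property. If $X_n$ are operators on $\PP_n$, $f$ is measurable on $\BB$, and
\begin{equation}\label{eig}
\|(X_n-f(z))\psi_z^n\|\to0\quad\text{in $\mu$-measure},
\end{equation}
then $\{[X]_N\}\GLT f\circ\Phi$.
\end{theorem}

\begin{proof}
\emph{Step 1: the degrees.} Put $P_m=0$ for $m<0$. For fixed $\varepsilon>0$, Lemma \ref{packet} gives
\begin{equation}\label{window}
\big\|\phi_z^n-\big(P_{\lfloor(r(z)+\varepsilon)n\rfloor}-P_{\lfloor(r(z)-\varepsilon)n\rfloor}\big)\phi_z^n\big\|\to0\quad\text{in measure}.
\end{equation}
Hence \eqref{window} also holds with $\varepsilon=\varepsilon_n$, for some nonincreasing sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge1/n$. Define
\[
n_0=1,\qquad n_{j+1}=n_j+\lceil n_j\sqrt{\varepsilon_{n_j}}\,\rceil,\qquad S_j=P_{n_{j+1}}-P_{n_j}.
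\]
Then $n_{j+1}/n_j\to1$ and $j=o(n_j)$. In the rest of the proof $n=n_J$ and $J\to\infty$.

For $1/n\le r(z)<1$, define $j(z)<J$ by $n_{j(z)}\le r(z)n<n_{j(z)+1}$; otherwise put $j(z)=0$. For $0<r(z)<1$ we have $n_{j(z)}/n\to r(z)$. For fixed $c>0$, the points $n_j/n$ in $[c,1]$ are at least $c\sqrt{\varepsilon_n}$ apart. So the $\varepsilon_n$-neighbourhood of all the points $n_j/n$ meets $[0,1]$ in a set of length at most $c+o(1)$. Since $c$ is arbitrary, this length tends to zero. When $r(z)$ is outside this neighbourhood, the projection in \eqref{window} is dominated by $S_{j(z)}$. Also $\|\psi_z^n-\phi_z^n\|\to0$ a.e.\ on $\BB$. Therefore
\begin{equation}\label{shell}
\|\phi_z^n-S_{j(z)}\phi_z^n\|+\|\psi_z^n-S_{j(z)}\phi_z^n\|\to0\quad\text{in measure}.
\end{equation}

\emph{Step 2: two operators.} Put
\[
Y_n=\sum_{j<J}\frac{N_{n_j}}{N_n}S_j,\qquad G=\sum_jS_jW_{n_j}^*\,\vartheta\,W_{n_j}S_j,
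\]
where $\vartheta$ acts by multiplication. Both operators are Hermitian and block diagonal, with $\|Y_n\|\le1$ and $\|G\|\le\pi$. By \eqref{shell}, $Y_n$ satisfies \eqref{eig} with $f=r^d$.

We claim that $G|_{\PP_n}$ satisfies \eqref{eig} with $f=\vartheta$. By \eqref{shell} it suffices to show that, with $m=n_{j(z)}$,
\[
\int|\vartheta(z')-\vartheta(z)|^2\,|W_m\phi_z^n(z')|^2\,dz'\to0\quad\text{for a.e. }z\in\BB .
\]
Here $|W_m\phi_z^n(x',\xi')|^2$ is the probability density proportional to
\[
\exp\Big(-\frac{mn|x'-x|^2+|m\xi'-n\xi|^2}{m+n}\Big).
\]
The substitution $\xi''=m\xi'/n$ does not change $\vartheta$. It turns this density into a Gaussian centred at $z$, with all variances comparable to $1/n$ because $m/n\to r(z)>0$. So the integral tends to zero at the Lebesgue points of $\vartheta$ with $0<r(z)<1$, and the claim follows.

Let $U=e^{iG}$. By the spectral theorem, $U^l|_{\PP_n}$ satisfies \eqref{eig} with $f=e^{il\vartheta}$ for every integer $l$.

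\emph{Step 3: the basis.} Fix $l\ge1$. Choose unimodular numbers $c_j$ with $c_j\tr(U^lS_j)=|\tr(U^lS_j)|$. We compute the trace of the contraction $\sum_{j<J}c_jU^lS_j$ from \eqref{frame}. Theorem \ref{mass}, \eqref{shell} and Step 2 give
\begin{equation}\label{weylsum}
\frac1{N_n}\sum_{j<J}|\tr(U^lS_j)|=\int_\BB c_{j(z)}e^{il\vartheta(z)}\,d\mu+o(1)=o(1).
\end{equation}
The integral vanishes because $j(z)$ depends only on $r(z)$, while $\vartheta$ is uniformly distributed and independent of $r$.

Let $b_j=\rank S_j$. On the range of $S_j$, let $G$ have eigenvalues $\tau_{j,1}\le\dots\le\tau_{j,b_j}$ and orthonormal eigenvectors $u_{j,k}$. Put $\theta_{j,k}=-\pi+2\pi k/b_j$. Each difference $|\tau_{j,k}-\theta_{j,k}|$ is at most a constant times the discrepancy of these eigenvalues in $[-\pi,\pi]$. The Erd\H os--Tur\'an inequality \cite{KN} thus gives, for every integer $L\ge1$,
\[
\sum_k|\tau_{j,k}-\theta_{j,k}|\le C\Big(\frac{b_j}L+\sum_{l=1}^L|\tr(U^lS_j)|\Big),
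\]
with an absolute constant $C$. By \eqref{weylsum}, $\sum_{j<J}\sum_k|\tau_{j,k}-\theta_{j,k}|=o(N_n)$. Define $U'$ by $U'u_{j,k}=e^{i\theta_{j,k}}u_{j,k}$ and $U'=I$ on $\PP_1$. Then $\|(U-U')|_{\PP_n}\|_F^2=o(N_n)$.

We now pass to a discrete Fourier basis in each block, as in the normal form of \cite{BG}. The basis $(e_k)$ consists of an orthonormal basis of $\PP_1$, followed for $j=0,1,\dots$ by the vectors
\[
b_j^{-1/2}\sum_{k=1}^{b_j}e^{il\theta_{j,k}}u_{j,k},\qquad l=1,\dots,b_j .
\]
It is orthonormal and graded, and it is complete because polynomials are dense. The operator $U'$ sends each of these vectors to the next one, except at the end of a block. Hence $[U']_N-T_N(e^{i\theta})$ has rank $o(N)$. Also $[Y]_N-\Delta_N(t)$ is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(N)$. By Theorem \ref{glt},
\[
\{[U]_N\}\GLT e^{i\theta},\qquad\{[Y]_N\}\GLT t .
\]

\emph{Step 4: approximation.} Let $X_n$ and $f$ satisfy \eqref{eig}. For $l\ge1$ choose a finite sum $\kappa_l=\sum_{a\ge0,\,b\in\mathbb Z}c_{ab}t^ae^{ib\theta}$ such that
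\[
\mu\{|f-\kappa_l\circ\Phi^{-1}|>1/(2l)\}\le1/(2l).
\]
Put $X_n^{(l)}=\sum c_{ab}Y_n^aU^b|_{\PP_n}$. By Step 3, $\{[X^{(l)}]_N\}\GLT\kappa_l$. By Step 2 and the boundedness of the factors, $X_n^{(l)}$ satisfies \eqref{eig} with the function $\kappa_l\circ\Phi^{-1}$. So Lemma \ref{delete} applies to $X_n-X_n^{(l)}$ with $\varepsilon=1/l$ for all large $n$. Hence the $[X^{(l)}]_N$ form an a.c.s.\ for $\{[X]_N\}$, and Theorem \ref{glt}(3) completes the proof.
\end{proof}

Let $D=-i\nabla$. By a \emph{differential operator of order $m$} we mean a form on polynomials
\begin{equation}\label{form}
\fa(p,q)=\sum_{|\alpha|+|\beta|\le m}\int_\Omega a_{\alpha\beta}\,D^\alpha p\;\overline{D^\beta q}\,dx,\qquad a_{\alpha\beta}\in L^\infty(\Omega).
\end{equation}
This includes divergence and non-divergence form, and no ellipticity is assumed. The principal symbol is $\sigma_\fa(x,\xi)=\sum_{|\alpha|+|\beta|=m}a_{\alpha\beta}(x)\xi^{\alpha+\beta}$. The Galerkin operator $A_n$ on $\PP_n$ is defined by $\langle A_np,q\rangle=\fa(p,q)$. We can now prove the main result.

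\begin{theorem}\label{main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. There is a graded orthonormal basis $(e_k)$ of $L^2(\Omega)$ in which every differential operator \eqref{form} is a GLT operator:
\[
\Big\{(d!\,N)^{-m/d}\big(\fa(e_l,e_k)\big)_{k,l=1}^N\Big\}_N\GLT\sigma_\fa(\Phi(t,\theta))=t^{m/d}\,\sigma_\fa(\Psi(\theta)).
\]
The basis and the map $\Psi$ do not depend on $\fa$. Moreover, as $n\to\infty$ through all integers,
\[
\{n^{-m}A_n\}\sim_\sigma\sigma_\fa|_\BB,\qquad\text{and}\qquad\{n^{-m}A_n\}\sim_\lambda\sigma_\fa|_\BB\ \text{ if $\fa$ is Hermitian}.
\]
\end{theorem}

\begin{proof}
Take the basis of Theorem \ref{basis}. For $a\in L^\infty(\Omega)$, extended by zero, let $M_n(a)p=P_n(ap)$. For a.e.\ $z\in\BB$, the Lebesgue differentiation theorem and Lemma \ref{packet} give
\[
\|(M_n(a)-a(x))\psi_z^n\|\le\|(a-a(x))\phi_z^n\|+2\|a\|_\infty\|\psi_z^n-\phi_z^n\|\to0 .
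\]
So $M_n(a)$ satisfies \eqref{eig} with $f=a(x)$.

Regard $D_j$ as an operator on $\PP_n$, and let $X_n=n^{-1}D_j^*$, with the adjoint taken in $\PP_n$. For $p\in\PP_n$ with $\|p\|=1$, integration by parts gives
\[
\langle p,(X_n-\xi_j)\psi_z^n\rangle=\langle(n^{-1}D_j-\xi_j)p,\phi_z^n\rangle=\langle p,i(y_j-x_j)\phi_z^n\rangle-\frac in\int_{\partial\Omega}p\,\overline{\phi_z^n}\,\nu_j\,dS .
\]
The first term has modulus at most $(2n)^{-1/2}$. For $x\in\Omega$, the second is exponentially small uniformly in $p$, by \eqref{bw}. So $X_n$ satisfies \eqref{eig} with $f=\xi_j$.

By Theorem \ref{basis}, and by taking adjoints, the padded matrices of $M_n(a)$ and $n^{-1}D_j$ are GLT sequences with symbols $a\circ\Phi$ and $\xi_j\circ\Phi$. Since differentiation preserves $\PP_n$, we have the exact identity
\[
n^{-m}A_n=\sum_{|\alpha|+|\beta|\le m}n^{|\alpha|+|\beta|-m}\big((D/n)^\beta\big)^*M_n(a_{\alpha\beta})\,(D/n)^\alpha .
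\]
Theorem \ref{glt}(2) now gives $\{n(N)^{-m}[A]_N\}\GLT\sigma_\fa\circ\Phi$. The $N\times N$ section of $\fa$ differs from $[A]_N$ by a matrix of rank $o(N)$, and $n(N)\sim(d!N)^{1/d}$. This proves the first assertion.

As $\Phi$ preserves the normalized measures, the distributions along $(n_j)$ follow from Theorem \ref{glt}(1). If $n_j\le n<n_{j+1}$, then $n/n_j\to1$, and $A_{n_j}$ is the compression of $A_n$ to a subspace of codimension $o(N_n)$. Interlacing gives the distributions for all $n$.
\end{proof}

Since the basis is common to all these operators, sums, products and adjoints of their normalized sections are again GLT sequences. Their symbols are computed by the same operations.

\section{Application}
Let $\Omega_1,\dots,\Omega_L$ be disjoint Lipschitz subdomains of $\Omega$ whose closures cover $\overline\Omega$. We call them elements. They remain fixed, and $L=1$ is allowed. Let $a(x)$ be a real symmetric matrix and $b(x)$ a real function. We assume that both are uniformly positive and extend continuously to the closure of each element. Let $\VV$ be a closed subspace with $H_0^1(\Omega)\subset\VV\subset H^1(\Omega)$. Consider the eigenvalue problem
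\begin{equation}\label{evp}
\int_\Omega a\nabla u\cdot\overline{\nabla v}\,dx=\lambda\int_\Omega b\,u\bar v\,dx\qquad\text{for all }v\in\VV,
\end{equation}
with $u\in\VV$. Its eigenvalues are $0\le\lambda_1\le\lambda_2\le\cdots$, and $\lambda_2>0$.

Let $\VV_n\subset\VV$ be nested trial spaces with dense union. We assume that $\VV_n=w\,\mathcal S_n$, where
\begin{itemize}
\item $w$ is a fixed Lipschitz function on $\overline\Omega$, positive in $\Omega$;
\item each member of $\mathcal S_n$ is a polynomial of degree at most $n$ on each element;
\item $d_n=\dim\VV_n\sim LN_n$.
\end{itemize}
Three standard methods are of this form. The Neumann Ritz method has $L=1$ and $\VV_n=\PP_n$. The Dirichlet Ritz method has $L=1$ and $\VV_n=w\PP_n$, with $w=0$ on $\partial\Omega$. The $p$-version on a conforming simplicial mesh has $w=1$ and uses continuous piecewise polynomials, with or without zero boundary values; these conditions have codimension $O(n^{d-1})$.

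Let $\lambda_{1,n}\le\dots\le\lambda_{d_n,n}$ be the eigenvalues of \eqref{evp} with $\VV_n$ in place of $\VV$. By the min-max principle, $\lambda_{k,n}\ge\lambda_k$. In this section $B_x$ and $r$ refer to the element containing $x$, and $\BB=\bigcup_e\BB(\Omega_e)$. Thus $|\BB|=L(2\pi)^d/d!$. Put $H(x,\xi)=a(x)\xi\cdot\xi/b(x)$ and, for $E\ge0$,
\[
\NN(E)=\frac{|\{z\in\BB:H(z)\le E\}|}{|\BB|},\qquad\NN_0(E)=\frac{|\{z\in\Omega\times\R^d:H(z)\le E\}|}{|\BB|}=\NN_0(1)E^{d/2}.
\]
In this notation, Weyl's law \cite{BS} reads
\begin{equation}\label{weyl}
d_n^{-1}\#\{k:\lambda_k\le n^2E\}\to\NN_0(E).
\end{equation}
Finally, put
\[
E_*=\inf\{H(z):r(z)=1\},\qquad\gamma=\NN_0(E_*).
\]

\begin{theorem}\label{ritz}
Under the assumptions of this section, $\NN$ is a continuous increasing bijection of $[0,\infty)$ onto $[0,1)$, and $0<\gamma<1$. Moreover:
\begin{enumerate}
\item[(i)] For every $E\ge0$, $\ d_n^{-1}\#\{k:\lambda_{k,n}\le n^2E\}\to\NN(E)$.
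\item[(ii)] If $n\to\infty$ and $k/d_n\to s\in(0,1)$, then $\lambda_{k,n}/\lambda_k\to\NN^{-1}(s)/\NN_0^{-1}(s)$.
\item[(iii)] The accurate fraction is exactly $\gamma$. That is,
\[
\lim_{n\to\infty}\ \max_{2\le k\le\gamma d_n}\frac{\lambda_{k,n}}{\lambda_k}=1,\qquad
\liminf_{n\to\infty}\ \min_{sd_n\le k\le d_n}\frac{\lambda_{k,n}}{\lambda_k}>1\quad\text{for every }s\in(\gamma,1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The level sets of $H$ are null, so $\NN$ is continuous. By Lemma \ref{body}(iii), $\delta(x,v)\to\infty$ as $x$ approaches a point of its element's closure where $x\cdot v$ is maximal. Hence $H$ is unbounded on the open set $\{r<1\}$. By homogeneity it takes every positive value there. So $\NN$ is strictly increasing, with limit $1$.

The same lemma gives $E_*>0$. If $r(z)>1$, then $H(z)>E_*$. If $E>E_*$, then the open set $\{r>1,\ H<E\}$ is not empty. Therefore
\begin{equation}\label{split}
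\NN(E)=\NN_0(E)\quad(E\le E_*),\qquad\NN(E)<\NN_0(E)\quad(E>E_*).
\end{equation}
In particular, $\gamma=\NN(E_*)\in(0,1)$.

On an element $\Omega_e$, consider the forms
\[
\int_{\Omega_e}a\nabla(wp)\cdot\overline{\nabla(wq)}\,dx,\qquad\int_{\Omega_e}b\,w^2p\bar q\,dx .
\]
They are of type \eqref{form}, with principal symbols $w^2a\xi\cdot\xi$ and $w^2b>0$. Let $\mathbf A_N$ and $\mathbf M_N$ be their sections in the basis of Theorem \ref{main} for $\Omega_e$. By that theorem and Theorem \ref{glt},
\[
\big\{(d!N)^{-2/d}\,\mathbf M_N^{-1/2}\mathbf A_N\mathbf M_N^{-1/2}\big\}\GLT H\circ\Phi .
\]
These matrices are Hermitian. Restricting a pair of forms to a subspace of codimension $c$ changes its eigenvalue counting function by at most $c$. So the eigenvalues of the pair on $\PP_n$, divided by $n^2$, are distributed as $H$ on $\BB(\Omega_e)$. We take the direct sum over the elements and restrict to $\mathcal S_n$, which has codimension $o(N_n)$. This proves (i).

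If $k/d_n\to s\in(0,1)$, then (i) and \eqref{weyl} give $\lambda_{k,n}/n^2\to\NN^{-1}(s)$ and $\lambda_k/n^2\to\NN_0^{-1}(s)$. This proves (ii).

For (iii), by passing to subsequences it suffices to consider indices $k=k(n)\ge2$ with $k/d_n\to s'\in[0,1]$. By (ii) and \eqref{split}, the ratio $\lambda_{k,n}/\lambda_k$ tends to $1$ if $0<s'\le\gamma$, and to a larger number if $\gamma<s'<1$. If $s'=1$, then $\lambda_{k,n}/n^2\to\infty$ while $\lambda_k/n^2$ is bounded, so the ratio diverges.

It remains to treat $s'=0$. If $k$ is bounded, the ratio tends to $1$ because $\bigcup_n\VV_n$ is dense. If $k\to\infty$, choose $n'\le n$ with $k/d_{n'}\to\gamma/2$. The spaces are nested, so (ii) gives
\[
1\le\lambda_{k,n}/\lambda_k\le\lambda_{k,n'}/\lambda_k\to1 .\qedhere
\]
\end{proof}

For the Laplacian on convex elements, the threshold can be found without computing the extremal function. Let $\omega_d$ be the volume of the unit ball of $\R^d$.

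\begin{corollary}\label{convex}
Let $a=I$ and $b=1$. Suppose that all elements are convex, and let $h$ be their largest diameter. Then
\[
E_*=\frac4{h^2},\qquad\gamma=\frac{d!\,\omega_d\,|\Omega|}{L\,(\pi h)^d}\le\frac{d!\,\omega_d^2}{(2\pi)^d}.
\]
For $L=1$, equality holds exactly when $\Omega$ is a ball.
\end{corollary}

\begin{proof}
Here $\sqrt{E_*}=\inf_x\min_{|v|=1}\delta(x,v)$. Each element has width at most $h$ in every direction, so Lemma \ref{body}(iii) gives $\sqrt{E_*}\ge2/h$. A convex element of diameter $h$ contains segments of every length $\ell<h$, and the same lemma gives $\sqrt{E_*}\le2/\ell$. Hence $E_*=4/h^2$ and $\gamma=|\Omega|\,\omega_d(2/h)^d/|\BB|$. The upper bound and its equality case follow from the isodiametric inequality $|\Omega_e|\le\omega_d(h/2)^d$.
\end{proof}

Thus, to leading order, degree $n$ resolves exactly the eigenvalues with $h\sqrt{\lambda_k}\le2n$. This is the threshold known from dispersion analysis on rectangular meshes \cite{Ainsworth}, with the diameter in the role of the mesh size. Table \ref{tab} lists some values of $\gamma$. Among simplices of a given diameter the regular one has the largest volume. So the entries for the triangle and the tetrahedron are upper bounds for all fixed triangular and tetrahedral meshes.

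\begin{table}[ht]
\centering
\begin{tabular}{|c|l|c|c|}
\hline
$d$ & Domain & $\gamma$ & Value\\
\hline
1 & interval & $2/\pi$ & 0.6366\\
\hline
2 & disc & $1/2$ & 0.5000\\
2 & square & $1/\pi$ & 0.3183\\
2 & equilateral triangle & $\sqrt3/(2\pi)$ & 0.2757\\
\hline
3 & ball & $4/(3\pi)$ & 0.4244\\
3 & cube & $8/(3\sqrt3\,\pi^2)$ & 0.1560\\
3 & regular tetrahedron & $2\sqrt2/(3\pi^2)$ & 0.0955\\
\hline
\end{tabular}
\caption{The fraction of accurate Laplace eigenvalues, for one element and total degree $n\to\infty$.}\label{tab}
\end{table}

\begin{example}
Let $\Omega$ be the unit ball, with $L=1$, $a=I$ and $b=1$. The formula $\delta(x,v)=\sup_{|\eta|\le1}|v\cdot\eta|/\sqrt{1-(x\cdot\eta)^2}$, recalled in \cite[\S3]{BLMR}, gives
\[
B_x=\{\xi:|\xi|^2-(x\cdot\xi)^2\le1\}.
\]
If $|\xi|\le1$, then $\xi\in B_x$ for every $x$. If $|\xi|=1/\sin\tau$ with $0<\tau<\pi/2$, the points $x$ with $\xi\in B_x$ form two caps, of total volume proportional to $\int_0^\tau\sin^dt\,dt$. Integrating in $\xi$ and normalizing, we find
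\[
\NN(E)=\frac2\pi\int_0^{\pi/2}\min\big\{1,\,(\sqrt E\,\sin t)^d\big\}\,dt .
\]
In particular, $1-\NN(E)\sim\frac{2d}{\pi(d+1)}E^{-1/2}$ as $E\to\infty$. The Neumann Ritz values are the squares of the singular values of $\nabla$ on $\PP_n$. So in every dimension, the factor $N_n/k$ in Theorem \ref{markov} cannot be replaced by a smaller power of $N_n/k$.
\end{example}

\section{Conclusions}
On a bounded Lipschitz domain, differential operators with bounded measurable coefficients are GLT operators in a single polynomial basis. Their symbol is the principal symbol on the region $\BB$. For the elliptic problems of Section 5, this gives the link between the spectrum of the operator and the spectrum of its polynomial discretization, including the exact point at which the two separate.

The results have some limitations. The basis depends on a measure isomorphism and is not meant for computation, although the spectral conclusions do not depend on it. The mesh is fixed, and accuracy means that the relative error tends to zero; we obtain no rate. We also do not know whether the ball has the largest accurate fraction among non-convex domains.

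\end{document}
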